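# Inference for Change Points in High Dimension without Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalized tests for a change in a high-dimensional mean are justified by limit theorems, which require weak dependence over time or across coordinates. This paper shows that neither is needed. We construct a test whose level is controlled in finite samples, in every dimension, over a class containing all i.i.d. noise sequences, all stationary Gaussian vector processes, and their sums and random rescalings. The level requires no moment, mixing or ergodicity condition. For Gaussian noise with any cross-sectional covariance and any power-law memory from white noise to a random walk, the same test attains the detection rate of an oracle that knows the noise distribution. For arbitrary stationary Gaussian noise with marginal covariance $\Sigma$ of large effective rank, the sharp detection boundary for the squared jump is $2\pi^2\|\Sigma\|_F/(\log n)^{3/2}$, and it can be reached without knowing $\Sigma$. The main tool is a new self-normalized tail inequality for polynomials of an arbitrary stationary Gaussian process. We also obtain simultaneous confidence intervals for multiple change points.

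*Keywords:* Change Points, Gaussian Noise Stability, High Dimensional Time Series, Minimax Testing, Self-Normalization

## 1 Introduction

A change-point test must decide how large a fluctuation the noise alone can produce. In high dimension this depends on the tails of the data, on the dependence among coordinates and on the dependence over time, and all three are usually unknown. Jiang, Wang and Shao (2022) addressed the first two by combining spatial signs with the self-normalization (SN) of Shao and Zhang (2010). Their observations are independent, and their coordinates form a randomly scaled $\rho$-mixing (RSRM) sequence in the sense of Chakraborty and Chaudhuri (2017). They showed that SN can work with the sample size $n$ fixed, because the averaging may take place over the $p$ coordinates. They left temporal dependence as an open problem.

The treatments of temporal dependence that we know of rely on averaging in at least one direction. Wang et al. (2022) and Gao, Wang and Shao (2023) assume that the serial dependence decays; see Wang et al. (2026) and Cai, Xu and Zhou (2026) for more recent work on dependent data. Peštová and Pešta (2015) allow general dependence within short series, and take the series to be independent. Optimality results are more restrictive. Liu, Gao and Samworth (2021) found the minimax rate for independent Gaussian vectors with known covariance. Their adaptive version restricts the dimension, and their extension to time series uses a bound on the summed autocovariances. Li et al. (2023) obtained near-optimal rates for heavy-tailed noise with independent coordinates, and Enikeeva et al. (2020) found detection boundaries for scalar Gaussian noise with a given covariance.

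We ask whether SN needs averaging in either direction, and show that it does not. There are three groups of results.

First, we prove a tail inequality (Theorem 3.1). Evaluate a polynomial along a stationary Gaussian process of any dimension, and consider the event that its absolute value at time $0$ exceeds $\lambda$ times all those at the $2K$ nearest times. Stationarity alone bounds the probability by $1/(K+1)$, which is too weak for a scan over time. We show that the probability is at most of order $K^{-\nu}$, for any prescribed $\nu$, with $\lambda$ depending only on $\nu$ and the degree. The process need not be ergodic.

Second, we build one SN test from this inequality. It has finite-sample level under unrestricted Gaussian space–time dependence combined with arbitrary i.i.d. scales and additive errors (Theorem 3.2). This class contains the models of Jiang, Wang and Shao (2022), with their moment and mixing conditions removed. The test retains their detection rate, and it adapts to the unknown memory and covariance of Gaussian noise (Theorems 3.3 and 3.4). It also yields confidence intervals for multiple changes (Theorem 4.1).

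Third, we determine the cost of completely arbitrary stationary Gaussian dependence, including the leading constant in high dimension (Theorem 3.5).

Comparing a statistic with its time shifts is an old idea; see Andrews (2003) and Harris (2020). The inequality of Carbery and Wright (2001) controls the ratio of two identically distributed Gaussian polynomials, but gives an error that does not decrease with $K$. Our proof instead combines the rank argument of Alon (2009) with the noise stability theorem of Neeman (2014). Restricting a polynomial to the span of independent Gaussian copies is a device also used by Kane (2011).

Section 2 defines the test, Section 3 gives its theory, Section 4 treats multiple changes and Section 5 concludes. Proofs are in the supplement. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order and $\Phi$ for the standard normal distribution function. For a covariance matrix $\Sigma$, put
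$$\Psi_\Sigma(x)=\|\Sigma\|_F\sqrt x+\|\Sigma\|x.$$

## 2 Test Statistics

We observe $Y_t=\mu_t+X_t\in\mathbb R^p$ for $t=1,\dots,n$, with $\mu_t$ deterministic. A change point is a time $\tau$ at which $\delta=\mu_{\tau+1}-\mu_\tau\ne0$. We test
$$H_0:\ \mu_1=\dots=\mu_n\qquad\text{against}\qquad H_1:\ \text{there is one change point }\tau\in[n/4,3n/4].$$
The construction involves an upper bound $L$ on the number of changes. We take $L=1$ until Section 4.

Split time into 48 residue classes. For $c=1,\dots,48$, the contrast at location $u$ and scale $r$ is
$$H_{r,c}(u)=\frac1r\sum_{i=1}^r\big(Y_{u+c+48(i-1)}-Y_{u+c-48i}\big).$$
Under strong serial dependence a single scale may be inefficient, so we combine scales. An *index* $e=(s,R,w,k)$ consists of:

- powers of two $1\le s\le R$ with $R\le\sqrt{ns}$ and $R\le n/(K_0L^2)$;
- nonnegative integer weights $w_r$ on the $m=\log_2(2R/s)$ scales $r=s,2s,\dots,R$, with $1\le\sum_rw_r\le2m$;
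- a multiple $k$ of $s$ in $[n/5,4n/5]$.

Here $K_0\ge2000$ is a constant determined by the level. Given $e$, let $h=96R$ and $K=\lfloor n/(8h)\rfloor$. For $i=1,\dots,24$ and $|t|\le K$, define
$$Z_c(u)=\frac{\sum_rw_rH_{r,c}(u)}{\sum_rw_r},\qquad W_i(u)=Z_{2i-1}(u)'Z_{2i}(u),$$
$$D_{i,t}=W_i(k+th)-W_i(k+(t+1)h).$$
As in Chen and Qin (2010), the inner product contains no squared observation. The difference removes the bias due to serial dependence. The variable $W_i(u)$ uses only times in $(u-h/2,u+h/2]$. Thus $D_{i,0}$ is affected only by change points in
$$I_e=\{\tau:\ k-h/2<\tau<k+3h/2\}.$$

For a nonnegative sequence $M=(M_t)$, let $M^{[j]}$ be the $(j+1)$th largest of the values $M_t$ with $0<|t|\le K$. Our statistic is
$$T_n=\max_eT(e),\qquad T(e)=\min_{1\le i\le24}\frac{|D_{i,0}|}{|D_{i,\cdot}|^{[2L]}}.$$
We set $0/0=0$, $a/0=\infty$ for $a>0$, and $\max\emptyset=0$. The number of indices is polynomial in $n$.

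## 3 Theoretical Properties

### 3.1 Assumptions

**Assumption 3.1.** $X_t=V_t+A_tG_t+\xi_t$, where $(V_{t+1}-V_t,G_t)_{t\in\mathbb Z}$ is a centered stationary Gaussian process. The pairs $(A_t,\xi_t)$, each consisting of a random matrix and a random vector, are i.i.d. and independent of that process.

Taking $V=0$ and $A=0$ gives every i.i.d. sequence. Taking $A=0$ and $\xi=0$ gives every centered Gaussian process with stationary increments, including factor models, long memory and unit roots. Scalar $A_t$ give serially dependent versions of the RSRM model.

Some restriction beyond stationarity is necessary. To any stationary noise, add $\delta\mathbf 1\{(t+U)\bmod 2n<n\}$, with $U$ independent and uniform on $\{1,\dots,2n\}$. The sum is stationary, and for each $\tau$ it reproduces the change $\delta$ at $\tau$ with probability $1/(2n)$. So for $n\ge10$, a test of level $\alpha$ under all stationary noises has power at most $5\alpha$ at some $\tau\in[n/4,3n/4]$, however large $\delta$ is.

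The next assumption is used only for power.

**Assumption 3.2.** Assumption 3.1 holds with $A_t=0$, and $\xi_t$ has a finite covariance $\Omega$. For every finitely supported real sequence $(a_t)$ with sum zero,
$$\mathrm{Cov}\Big(\sum_ta_tV_t\Big)\preceq\frac{\Sigma}{2\pi}\int_{-\pi}^{\pi}\Big|\sum_ta_te^{\mathrm it\omega}\Big|^2f(|\omega|)\,d\omega.\tag{1}$$
Here $f>0$ is nonincreasing on $(0,\pi]$ and $\omega^2f(\omega)$ is nondecreasing.

Thus $f\Sigma$ bounds the spectral density of $V$, and $f$ may lie anywhere between white noise and a random walk. The covariance of $V$ need not be separable. The test uses none of $f$, $\Sigma$ and $\Omega$.

### 3.2 Finite-Sample Null

Let $G$ be a centered stationary Gaussian vector process, and let $E$ be a strictly stationary process independent of $G$. Let $M_0$ be the maximum of the absolute values of finitely many polynomials of degree at most $q$ in finitely many coordinates of $G$. The coefficients may be measurable functions of $E$. Let $M_t$ be the same function of $(G,E)$ shifted by $t$. For integers $K\ge1$ and $0\le j<2K$, put
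$$B=\{M_0>\lambda M^{[j]}\},\qquad N=\frac{K+1}{2j+1}.$$

**Theorem 3.1.** (i) Let $\nu\ge1$ and $\lambda\ge\{C\nu\log(2\nu)\}^{q/2}$, where $C$ is a universal constant. If $N\ge N_0(\nu,q)$, then
$$P\big\{P(B\mid E)>N^{-\nu}\big\}\le N^{-1/2}.$$
In particular, $P(B)\le N^{-\nu}$ when the coefficients are nonrandom.

(ii) If the coefficients are nonrandom, then for every $\lambda>1$ and $K\ge2$,
$$P(B)\le\frac{C(\lambda,q,j)}{K\sqrt{\log K}}.$$

No constant depends on the dimension, the covariance function or the number of polynomials. For i.i.d. scalar $G_t$, $M_t=|G_t|^q$ and $j=0$, one has $P(B)\ge K^{-\lambda^{2/q}+o(1)}$. So $\lambda\ge\nu^{q/2}$ is needed even under independence, and part (i) is optimal up to its logarithm and constant.

From now on, $\lambda_*$ denotes the numerical constant in part (i) for $q=2$ and $\nu=12$. We reject $H_0$ when $T_n>\lambda_*$.

**Theorem 3.2.** For each $\alpha\in(0,1)$ there is $K_0=K_0(\alpha)$ with the following property. For all $n$, $p$ and $L$, under Assumption 3.1 and with at most $L$ change points,
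$$P\{T(e)>\lambda_*\text{ for some }e\text{ such that }I_e\text{ contains no change point}\}\le\alpha.$$
In particular, $P(T_n>\lambda_*)\le\alpha$ under $H_0$.

### 3.3 Power Analysis

For $1\le s\le\Delta\le n/4$, define
$$J(s,\Delta)=\int_{1/\Delta}^{\pi/s}\frac{d\omega}{\omega^2f(\omega)},\qquad \rho^2(\Delta)=\min_{1\le s\le\Delta}\frac{\Psi_\Sigma(\log(n/s))}{J(s,\Delta)}.$$
The denominator is the information about a jump carried by the scales between $s$ and $\Delta$. The numerator is the cost of searching for it at resolution $s$.

**Theorem 3.3.** Suppose Assumption 3.2 and $H_1$ hold, $n\ge4K_0$ and $\beta\in(0,1)$. There is $C=C(\alpha,\beta)$ such that $P(T_n>\lambda_*)\ge1-\beta$ in each of the following cases:

(i) $\xi_t=0$ and $\|\delta\|^2\ge C\rho^2(n/4)$;

(ii) $\|\delta\|^2\ge C\{f(1/n)\|\Sigma\|_F+\|\Omega\|_F\}/n$.

With $V=0$, part (ii) gives the rate $\|\Omega\|_F/n$ of Jiang, Wang and Shao (2022), for every distribution with a covariance matrix. For $f(\omega)=\omega^{-\gamma}$, direct evaluation gives the following orders.

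| Noise | Exponent | Order of $\rho^2(\Delta)$ |
|---|---|---|
| short or long memory | $0\le\gamma<1$ | $\Delta^{\gamma-1}\Psi_\Sigma(\log(n/\Delta))$ |
| $1/f$ noise | $\gamma=1$ | $\Psi_\Sigma(\log n)/\log(\pi\Delta)$ |
| integrated noise | $1<\gamma\le2$ | $\Psi_\Sigma(\log n)$ |

These rates cannot be improved by a statistician who knows the noise distribution.

**Theorem 3.4.** Let $X=V$ satisfy (1) with equality, with $f$ and $\Sigma\neq0$ known and $n\ge8$. Assume either

(a) $f(\omega)=\omega^{-\gamma}$ with $0\le\gamma\le2$, and $\Sigma$ is arbitrary; or

(b) $f$ is any function allowed in Assumption 3.2, and $\min\{\|\Sigma\|\operatorname{tr}\Sigma,\ \|\Sigma\|^2\log n\}\le\kappa\|\Sigma\|_F^2$.

For every $\epsilon>0$ there is $c>0$, depending only on $\epsilon$ and on $\gamma$ or $\kappa$, such that every level-$\alpha$ test of $H_0$ has power at most $\alpha+\epsilon$ against some alternative in $H_1$ with $\|\delta\|^2=c\rho^2(n/4)$. For any integer $1\le\Delta\le n/4$, the same holds for two changes in $[n/4,3n/4]$ at distance $\Delta$, with squared size $c\rho^2(\Delta)$.

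Condition (b) covers fixed dimension, well-conditioned covariances, compound symmetry with fixed correlation, and every $\Sigma$ with $\|\Sigma\|_F^2\ge\|\Sigma\|^2\log n$.

### 3.4 Analysis Under Arbitrary Stationary Dependence

We now drop (1). Let $\mathcal G(\Sigma)$ be the class of all centered stationary Gaussian processes with $\mathrm{Cov}(X_t)=\Sigma\ne0$. The *risk* of a test at separation $\varrho$ is its largest type I error plus its largest type II error over $\mathcal G(\Sigma)$ and over alternatives in $H_1$ with $\|\delta\|^2\ge\varrho$. Both $p$ and $\Sigma$ may vary with $n$.

**Theorem 3.5.** (i) Let $X_t=V_t+\xi_t$ be as in Assumption 3.1, with $V$ stationary Gaussian and $\mathrm{Cov}(V_t)+\mathrm{Cov}(\xi_t)\preceq\Sigma$. For $n\ge n_0(\alpha)$, the test based on $T_n$ has power at least $1-\beta$ whenever
$$\|\delta\|^2\ge C(\alpha,\beta)\,\frac{\Psi_\Sigma(\log n)}{(\log n)^2}.$$
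Conversely, for a universal $c>0$, the minimax risk at separation $c\Psi_\Sigma(\log n)/(\log n)^2$ tends to one.

(ii) Suppose $\|\Sigma\|^2\log n=o(\|\Sigma\|_F^2)$, and let
$$\varrho=\zeta\,\frac{\|\Sigma\|_F}{(\log n)^{3/2}}.$$
If $\zeta<2\pi^2$, the minimax risk tends to one. If $\zeta>2\pi^2$, there is an SN test, depending only on $n$ and $\zeta$, whose risk tends to zero. Its size tends to zero uniformly over all stationary Gaussian noises in all dimensions.

The least favorable noise is essentially $1/f$ noise. The test in (ii) replaces the CUSUM contrast by a discrete Hilbert transform. This filter never increases the variance of a stationary process, while its response to a unit jump is about $\pi^{-1}\log n$. The latter fact goes back to Lukács (1920).

## 4 Multiple Change-point Estimation

Start from the intervals $I_e$ with $T(e)>\lambda_*$. Select a shortest one, delete all intervals that meet it, and repeat until none remains. Rules of this kind are used by Baranowski, Chen and Fryzlewicz (2019) and Pilliat, Carpentier and Verzelen (2020).

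**Theorem 4.1.** Suppose there are at most $L$ change points.

(i) Under Assumption 3.1, with probability at least $1-\alpha$, each of the disjoint selected intervals contains a change point.

(ii) Suppose Assumption 3.2 holds with $\xi_t=0$. Call a change at $\tau\in[n/4,3n/4]$ *strong* if, for some $\Delta_\tau\in[K_0,n/(4L^2)]$, every other change is at distance at least $\Delta_\tau$ and its jump satisfies $\|\delta\|^2\ge C(\alpha,\beta)\rho^2(\Delta_\tau)$. With probability at least $1-\alpha-\beta$, the conclusion of (i) holds, and each strong change is the only change in a selected interval of length at most $\Delta_\tau/2$.

If all changes are strong, their number is recovered exactly. The constant does not depend on $L$. Under either condition of Theorem 3.4, the signal requirement has the optimal order for detection.

## 5 Conclusion

Self-normalization does not require a functional central limit theorem. For the noise considered here, stationarity and polynomial structure suffice for valid inference. For Gaussian noise, they also suffice to match the rate of an oracle under the conditions of Theorem 3.4.

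The results are theoretical. The constants from our proofs are far too large for routine use, and $T_n$ has no admissible index when $n<K_0L^2$. Random matrices $A_t$ are covered by the level and coverage statements but not by the power statements. Practical calibration, changes close to the ends of the sample, and optimal rates for densely packed changes remain open.

# Supplement

Section S.1 proves the theorems and Section S.2 contains the auxiliary lemmas. We write $a\lesssim b$ if $a\le Cb$, with $C$ depending only on the quantities permitted in the statement being proved.

## S.1 Proofs of Theorems

### S.1.1 Proof of Theorem 3.1

Take integers $d,b\ge1$ such that
$$D:=\binom{d+qb}{d}\le\tfrac12\lambda^{2b}.\tag{S.1}$$
Let $\Theta$ be a countable dense subset of the unit vectors of $\mathbb R^d$ with nonnegative coordinates. For $g\sim N(0,I_d)$, put
$$F_d(u)=P\Big\{\sup_{\theta\in\Theta}\theta'g>\Phi^{-1}(1-u)\Big\}.$$
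We first prove
$$\mathbb E\,F_d\big(P(B\mid E)\big)\le2D/N.\tag{S.2}$$

Let $G^{(1)},\dots,G^{(d)}$ be independent copies of $G$, independent of $E$. For $\theta\in\Theta$, the process $G(\theta)=\sum_i\theta_iG^{(i)}$ has the law of $G$. Write $M_t(\theta)$ for $M_t$ evaluated at $(G(\theta),E)$. Call a time $t$ *marked* if, for some $\theta\in\Theta$, the value $M_t(\theta)$ exceeds $\lambda$ times the $(j+1)$th largest of $M_u(\theta)$, $0<|u-t|\le K$.

*Step 1: few times are marked.* Fix a realization, and let $S$ be the set of marked times in $\{0,\dots,K\}$. For $t\in S$, choose a witness $\theta_t$. Among the polynomials defining $M_t$, choose one that attains the maximum at $\theta_t$. As a function of $\theta\in\mathbb R^d$, it is a polynomial $P_t$ of degree at most $q$. We have $P_t(\theta_t)\ne0$, and
$$|P_u(\theta_t)|\le M_u(\theta_t)<|P_t(\theta_t)|/\lambda$$
for all but at most $j$ elements $u\in S\setminus\{t\}$.

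Join each $t$ to its exceptional elements. The resulting graph has at most $j|S|$ edges, so by Turán's theorem it has an independent set $S'$ of size $a\ge|S|/(2j+1)$. Consider the matrix
$$\mathsf M=\Big(\{P_u(\theta_t)/P_t(\theta_t)\}^b\Big)_{t,u\in S'}.$$
Its diagonal entries are one, and its other entries have modulus at most $\lambda^{-b}$. Its rank is at most $D$, because all the $P_u^b$ lie in the $D$-dimensional space of polynomials of degree at most $qb$. By (S.1),
$$a^2=(\operatorname{tr}\mathsf M)^2\le\operatorname{rank}(\mathsf M)\|\mathsf M\|_F^2\le D(a+a^2\lambda^{-2b})\le Da+a^2/2.$$
Hence $|S|\le2D(2j+1)$ for every realization. By stationarity all times are marked with the same probability, so
$$P(0\text{ is marked})\le2D/N.$$

*Step 2: noise stability.* Condition on $E$. The event $B$ involves finitely many coordinates of $G$, so it has the form $\{z\in\mathcal B\}$ for a standard Gaussian vector $z$. The corresponding vectors $z(\theta)$ satisfy $\mathrm{Cov}(z(\theta),z(\tilde\theta))=(\theta'\tilde\theta)I$, and $\theta'\tilde\theta\ge0$. Apply Lemma S.1 to the complement of $\mathcal B$ and to finite sets increasing to $\Theta$. This gives
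$$P(0\text{ is not marked}\mid E)\le1-F_d\big(P(B\mid E)\big).$$
Together with Step 1, this proves (S.2).

*Step 3: proof of (i).* Let $\varepsilon=c/\{\nu\log(2\nu)\}$, with $c$ a universal constant so small that $\varepsilon\le1$ and $\varepsilon\log(3e/\varepsilon)\le1/(32\nu)$. Set
$$d=\lceil8\nu\log N\rceil,\qquad b=\lfloor\varepsilon d/q\rfloor.$$
For $N\ge N_0(\nu,q)$ we have $d\ge20$ and $\varepsilon d/2\le qb\le\varepsilon d$. Therefore
$$D\le(3e/\varepsilon)^{qb}\le e^{d/(32\nu)}\le2N^{1/4},$$
and (S.1) holds when $\lambda^2\ge2(3e/\varepsilon)^q$.

Let $g_+$ be the coordinatewise positive part of $g$. When $g_+\neq0$, we have $\sup_\theta\theta'g=\|g_+\|$. The variable $\|g_+\|^2$ has mean $d/2$ and variance $5d/4$, so Cantelli's inequality gives
$$P(\|g_+\|>\sqrt d/2)\ge d/(d+20)\ge1/2.$$
Since $1-\Phi(\sqrt d/2)\le e^{-d/8}\le N^{-\nu}$, it follows that $F_d(u)\ge1/2$ for $u>N^{-\nu}$. By (S.2) and Markov's inequality,
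$$P\{P(B\mid E)>N^{-\nu}\}\le8N^{-3/4}\le N^{-1/2}$$
for large $N$. With nonrandom coefficients the left side is zero or one, and hence zero.

*Step 4: proof of (ii).* Take $d=2$. Since $D$ grows polynomially in $b$, we can choose $b=b(\lambda,q)$ satisfying (S.1). Put $z=\Phi^{-1}(1-P(B))$. For large $K$, (S.2) forces $z>0$. Considering $g$ in the positive quadrant then gives
$$\tfrac14e^{-z^2/2}\le F_2(P(B))\le2D/N.$$
Consequently
$$P(B)\le\frac{e^{-z^2/2}}z\le\frac{8D}{N\sqrt{2\log(N/(8D))}}.$$
Bounded values of $K$ are absorbed in the constant. ∎

### S.1.2 Proof of Theorem 3.2

Fix $e$ such that $I_e$ contains no change. Let $M_{i,t}$ be $|D_{i,t}|$ computed from $X$ in place of $Y$. Then $M_{i,0}=|D_{i,0}|$. A change affects at most one of the variables $W_i(k+th)$, and hence at most two of the $D_{i,t}$. So the two sequences differ in at most $2L$ places, and $T(e)>\lambda_*$ implies all the events
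$$B_i=\{M_{i,0}>\lambda_*M_{i,\cdot}^{[4L]}\},\qquad i=1,\dots,24.$$

Let $E_i$ collect the pairs $(A_t,\xi_t)$ with $t-k\equiv2i-1$ or $2i\pmod{48}$. These 24 collections are independent. The coefficients of each contrast sum to zero, so $M_{i,t}$ is the absolute value of a polynomial of degree at most two in $G$ and the increments of $V$. Its coefficients depend only on $E_i$.

Group time into blocks of length $h$ and apply Theorem 3.1(i) with $N=(K+1)/(8L+1)$. The variables $\pi_i=P(B_i\mid E_i)$ are independent, and $P(\pi_i>N^{-12})\le N^{-1/2}$. Hence
$$P\{T(e)>\lambda_*\}\le\mathbb E\min_i\pi_i\le N^{-12}+(N^{-1/2})^{24}=2N^{-12}.$$
By the definition of an index,
$$N\ge\frac n{6912RL}\ge\frac{\sqrt{K_0n/R}}{6912}\ge\frac{K_0}{6912},$$
so $N\ge N_0$ when $K_0$ is large.

It remains to count the indices with a given $R$. The condition $R^2\le ns$ gives $n/s\le(n/R)^2$ and $R/s\le n/R$. There are thus at most $2(n/R)^2$ pairs $(s,k)$. Each has at most $\binom{3m}m\le8^m\le8(n/R)^3$ weight vectors. A union bound gives a total probability of at most
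$$32\,(6912^2/K_0)^6\sum_RR/n.$$
The sum is at most one, so this is at most $\alpha$ for large $K_0$. ∎

### S.1.3 Proof of Theorems 3.3 and 4.1

Suppose $\xi_t=0$, and consider a strong change $\tau$ with $\Delta=\Delta_\tau$. We construct an index that detects it.

Let $s_*$ attain the minimum defining $\rho^2(\Delta)$. Put $x_*=\log(n/s_*)$ and $R_*=\min(\sqrt{ns_*},\Delta)$. If $R_*<\Delta$, minimality gives
$$J(R_*,\Delta)\le\frac{\Psi_\Sigma(x_*/2)}{\Psi_\Sigma(x_*)}J(s_*,\Delta)\le2^{-1/2}J(s_*,\Delta).$$
(The case $\Sigma=0$ is trivial, since all noise contrasts then vanish.) Also $J(s_*,\Delta)\le J(s_*,R_*)+J(R_*,\Delta)$. So in all cases
$$J(s_*,R_*)\ge J(s_*,\Delta)/4.\tag{S.3}$$

Let $s$ and $R$ be the largest powers of two not exceeding $\max(1,s_*/K_0)$ and $\max(1,R_*/K_0)$. Then $s\le R\le\sqrt{ns}$ and $R\le\Delta/K_0$, so these scales are admissible. Put $v(r)=f(1/r)/r$. The conditions on $f$ give
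$$a^{-1}\le v(ar)/v(r)\le a\qquad(a\ge1).\tag{S.4}$$
Moreover $J(s_*,R_*)=\int_{s_*/\pi}^{R_*}dr/\{rv(r)\}$. The endpoints of this integral are within constant factors of $s$ and $R$. Therefore
$$J_0:=\sum_{r=s,2s,\dots,R}1/v(r)\gtrsim J(s_*,R_*).$$

Choose $w_r=\lfloor2m/\{J_0v(r)\}\rfloor$. Then $m\le\sum w_r\le2m$ and $\sum w_r^2v(r)\le(2m/J_0)\sum w_r$. By Lemma S.3 and (S.3), the covariance $\Gamma$ of $Z_c(k)$ satisfies
$$\Gamma\preceq C\Sigma/J(s_*,\Delta).$$
Let $k$ be a multiple of $s$ nearest to $\tau$. The interval $I_e$ contains $\tau$ and has length less than $192R\le\Delta/2$, so it contains no other change.

Apply Lemma S.4 with failure probability $\beta/L$. Since $L^2\le n/R$, we have $\log\{nL/(R\beta)\}\lesssim x_*$. Thus $\|\delta\|^2\ge C\rho^2(\Delta)$ implies $T(e)>\lambda_*$ with probability at least $1-\beta/L$. Taking $L=1$ and $\Delta=n/4$ proves Theorem 3.3(i).

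For Theorem 3.3(ii), take $s=R$ to be the largest power of two not exceeding $n/K_0$. Lemma S.3 gives $\Gamma\preceq Cf(1/n)\Sigma/n$, and $n/R$ is bounded. The claim follows from Lemma S.4.

Theorem 4.1(i) follows from Theorem 3.2. For (ii), with probability at least $1-\alpha-\beta$, every rejected interval contains a change and all the intervals $I_e$ constructed above are rejected. Each such $I_e$ meets a selected interval $I$ that is no longer than $I_e$. Every point of $I$ is at distance less than $\Delta$ from $\tau$. Since $I$ contains a change, it contains $\tau$ and no other. ∎

### S.1.4 Proof of Theorem 3.4

For two changes put $\Delta'=\Delta$. For one change put $\Delta=n/4$ and $\Delta'=n$. Consider the signal $\delta\mathbf 1\{k<t\le k+\Delta'\}$, with $k$ uniform on the integers in $[n/4,n/2]$. When $\Delta'=n$, the second jump lies outside the sample.

The noise increments have spectral density $4\sin^2(\omega/2)f(|\omega|)\Sigma$. This dominates $\phi(\omega)\Sigma$, where $\phi(\omega)=4\pi^{-2}\omega^2f(|\omega|)$. So Lemma S.5 applies with
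$$\mathcal C(y)=\frac1\pi\int_0^\pi\frac{\cos(y\omega)\{2-2\cos(\Delta'\omega)\}}{\phi(\omega)}\,d\omega.$$
Define $\chi(z)=J(\max(z,1),\Delta)$ for $0\le z\le\Delta$, and $\chi(z)=(\Delta/z)J(\Delta,\Delta)$ for $z>\Delta$. We claim
$$|\mathcal C(y)|\lesssim\chi(|y|)+\chi(|y-\Delta'|)+\chi(|y+\Delta'|).\tag{S.5}$$

On $(0,1/\Delta]$, the function $\{2-2\cos(\Delta'\omega)\}/\omega^2$ has supremum and total variation $O(\Delta^2)$, and $1/f$ is monotone. A direct bound and integration by parts show that this range contributes at most a constant times
$$\min(1/\Delta,1/|y|)\,\Delta^2/f(1/\Delta)\lesssim\chi(|y|).$$

The rest is a linear combination of three integrals $\int_{1/\Delta}^\pi\cos(z\omega)\,d\omega/\phi(\omega)$, with $z\in\{|y|,|y\pm\Delta'|\}$. The function $1/\phi$ is nonincreasing. For $z>\Delta$, the second mean value theorem gives the bound $2/\{z\phi(1/\Delta)\}\lesssim\chi(z)$. For $1\le z\le\Delta$, splitting at $\pi/z$ gives the bound $CJ(z,\Delta)+2/\{z\phi(\pi/z)\}\lesssim\chi(z)$. The case $z=0$ is immediate. This proves (S.5).

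Let $x(y)$ be the largest of $\log\{8n/\max(z,1)\}$ over these three values of $z$. All of them are at most $2n$. For $\Delta<z\le 2n$ we have $\log(n/\Delta)\le(z/\Delta)\log(8n/z)$. Hence (S.5) and the definition of $\rho$ give
$$\rho^2(\Delta)|\mathcal C(y)|\lesssim\Psi_\Sigma(x(y)).\tag{S.6}$$

Take $\|\delta\|^2=c\rho^2(\Delta)$ with $c\le1$. We show that one of the priors in Lemma S.5 gives
$$\log\mathbb E\mathcal L_k\mathcal L_{k'}\le Cc\,x(k-k').\tag{S.7}$$
Under (b), use the first prior and write $x=x(k-k')$. If $\|\Sigma\|x\le\|\Sigma\|_F\sqrt x$, the quadratic bound in the lemma gives (S.7). Otherwise the two bounds in the lemma give at most
$$Ccx\min\{\|\Sigma\|^2x,\ \|\Sigma\|\operatorname{tr}\Sigma\}/\|\Sigma\|_F^2,$$
and $x\lesssim\log n$.

Under (a), one value $s_0$ minimizes both $\sqrt{\log(n/s)}/J(s,\Delta)$ and $\log(n/s)/J(s,\Delta)$ up to constants. It is $s_0=\Delta$ for $\gamma<1$ and $s_0=1$ for $\gamma\ge1$. So (S.6) holds with only that term of $\Psi_\Sigma$ which dominates at $s_0$. Use the first prior if it is the Frobenius term, and the second otherwise.

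For $Cc\le1/2$, convexity gives $e^{Ccx}-1\le2Cc\,e^{x/2}$. The average of $e^{x(k-k')/2}$ over $k,k'$ is bounded, because $\sum_{0\le z\le2n}\{8n/\max(z,1)\}^{1/2}\lesssim n$. The mixture over $k$ therefore has chi-squared divergence $O(c)$ from the null. Its total variation distance is $O(\sqrt c)$, which proves the theorem. ∎

### S.1.5 Proof of Theorem 3.5

*Upper bound in (i).* Take $s$ and $R$ within a factor two of $n^{2/3}$ and $n^{3/4}$, and take $w_r=1$. These are admissible for large $n$, and $m\gtrsim\log n$. Lemma S.3 gives $\Gamma\preceq C\Sigma/(\log n)^2$. The last term in Lemma S.4 is $O(n^{-5/12}\|\Sigma\|_F)$, so that lemma gives the claim.

*Upper bound in (ii).* Fix an integer $a\ge2$ and a number $\lambda>1$ with $(1-1/a)\zeta>2\pi^2\lambda$. Let $R=\lfloor n/\log n\rfloor$ and
$$Z(k)=\sum_{t=1}^Rc_t(Y_{k+t}-Y_{k+1-t}),\qquad c_t=\frac{2}{\pi(2t-1)}\Big(1-\frac{2t-1}{2R}\Big).$$
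The gain of this filter is $|2\sum_tc_t\sin\{(2t-1)\omega/2\}|$. This is the modulus of a Fejér mean of the square wave $\operatorname{sign}(\sin x)$ at $x=\omega/2$, so it is at most one. Hence $\mathrm{Cov}\,Z(k)\preceq\Sigma$. A change at $k$ adds $\kappa_n\delta$ to $Z(k)$, where $\kappa_n=\sum_tc_t\sim\pi^{-1}\log n$.

Define
$$Q(k)=\|Z(k)\|^2-\sum_{|i|<a}\frac{a-|i|}{a^2}\|Z(k+2iR)\|^2.$$
Let $h=4aR$, $K=\lfloor n/(8h)\rfloor$ and $M_t=\max_{th\le k<(t+1)h}|Q(k)|$. Reject if, for some $t$ with $th\in[n/5,4n/5]$, the value $M_t$ exceeds $\lambda$ times the third largest of its $2K$ neighbors. There are $O(K)$ such $t$, and $K\to\infty$. By Theorem 3.1(ii), the size is $O((\log K)^{-1/2})$ uniformly over all stationary Gaussian noises.

Let $Q^0$ be $Q$ computed from the noise. It has mean zero. It is obtained from the stationary sequence of squared norms by a filter with transfer function in $[0,1]$, so $\mathrm{Var}\,Q^0(k)\le2\|\Sigma\|_F^2$. As a quadratic form in standard Gaussian variables, it has operator norm at most $2\|\Sigma\|$. Lemma S.2 with $x=\log n+\sqrt{\log n}$ shows that, with probability tending to one,
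$$\max_k|Q^0(k)|\le(2+o(1))\|\Sigma\|_F\sqrt{\log n}.$$
A change affects at most two of the $M_t$, so this also bounds every normalizer. At the change point,
$$Q(\tau)=(1-1/a)\kappa_n^2\|\delta\|^2+O_p\big(\kappa_n\|\delta\|\|\Sigma\|^{1/2}+\|\Sigma\|_F\big).$$
The first term dominates and is at least $(1-o(1))(1-1/a)\zeta\pi^{-2}\|\Sigma\|_F\sqrt{\log n}$. So the power tends to one uniformly.

*A least favorable process.* Let $b=n/\sqrt{\log n}$. Form a scalar stationary Gaussian process as the sum of two independent parts:

- a process with spectral density $\eta|\omega|\mathbf 1\{|\omega|>1/b\}/\{4\sin^2(\omega/2)\}$;
- the moving sum $\sqrt{\eta/b}\sum_{i=0}^{n-1}\varepsilon_{t-i}$ of i.i.d. standard normal variables.

Its variance is $\eta\{\pi^{-1}\log b+O(1)+n/b\}$. Choose $\eta$ to make the variance one, so that $\eta\sim\pi/\log n$. Multiplying $p$ independent copies by $\Sigma^{1/2}$ gives a member of $\mathcal G(\Sigma)$.

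The $n-1$ observed increments of the moving sum are i.i.d. with variance $2\eta/b$. Hence the covariance of the observed increments dominates the one given by the spectral density $\phi(\omega)=\eta(|\omega|+1/b)$. Apply Lemma S.5 to a single change at $k$, uniform on the integers in $[n/4,3n/4]$. With $\ell=\log(1+\pi b)$,
$$\mathcal C(y)=\frac1{\pi\eta}\int_0^\pi\frac{\cos(y\omega)}{\omega+1/b}\,d\omega,\qquad \mathcal C(0)=\frac\ell{\pi\eta}\sim\frac{(\log n)^2}{\pi^2}.$$
Put $r(y)=|\mathcal C(y)|/\mathcal C(0)$. For $y\neq0$, splitting the integral at $1/|y|$ gives
$$\ell r(y)\le\log(1+b/|y|)+2b/(b+|y|).$$
For fixed $\theta\in(0,1)$, the function $\psi(x)=(1+1/x)^\theta e^{2/(1+x)}-1$ is decreasing, is integrable at zero and vanishes at infinity. Since $n/b\to\infty$,
$$\operatorname*{ave}_{k,k'}e^{\theta\ell r(k-k')}\le1+\frac3n\Big\{(1+\pi b)^\theta+2b\int_0^{n/b}\psi\Big\}\longrightarrow1.\tag{S.8}$$

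*Lower bound in (i).* Use the first prior of Lemma S.5 with $\varrho\,\mathcal C(0)=\|\Sigma\|_F\sqrt\ell$, or the second with $\varrho\,\mathcal C(0)=\|\Sigma\|\ell/2$, whichever gives the larger $\varrho$. In both cases $\mathbb E\mathcal L_k\mathcal L_{k'}\le e^{\ell r(k-k')/2}$. By (S.8), the mixture likelihood ratio tends to one in $L^2$.

*Lower bound in (ii).* We use a truncated second moment, as in Ingster and Suslina (2003). Fix $\zeta<\zeta_1<2\pi^2$ and put $\varrho_1=\zeta_1\|\Sigma\|_F/(\log n)^{3/2}$. In Lemma S.5, take independent $d_j\sim N(0,\varrho_1\sigma_j^2/\|\Sigma\|_F^2)$. Then $\|\delta\|^2/\varrho_1\to1$ in probability, so $\|\delta\|^2\ge\varrho$ with probability tending to one.

Let $\gamma_j=\varrho_1\mathcal C(0)\sigma_j/\|\Sigma\|_F^2$. Then $\max_j\gamma_j\to0$, and
$$\Lambda:=\tfrac12\sum_j\gamma_j^2\sim2\theta_0\ell,\qquad\theta_0=\{\zeta_1/(2\pi^2)\}^2<1.$$
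Integrating out $\delta$ gives
$$\mathcal L_k=\prod_j(1+\gamma_j)^{-1/2}\exp\Big\{\frac{\gamma_jg_{k,j}^2}{2(1+\gamma_j)}\Big\}.$$
Under the corresponding alternative, $g_{k,j}\sim N(0,1+\gamma_j)$. So $\log\mathcal L_k$ has mean $(1+o(1))\Lambda/2$ and variance $\Lambda$. Fix $\theta_1\in(\theta_0,1)$ and set $\tilde{\mathcal L}_k=\mathcal L_k\mathbf 1\{\mathcal L_k\le e^{\theta_1\ell}\}$. By Chebyshev's inequality, the null expectation of $\tilde{\mathcal L}_k$ tends to one.

Write $r=r(k-k')$ and $z_j=t\gamma_j/(1+\gamma_j)$. Uniformly in $t,r\in[0,1]$, a Gaussian integral gives
$$\begin{aligned}\log\mathbb E(\mathcal L_k\mathcal L_{k'})^t&=-\sum_j\Big[t\log(1+\gamma_j)+\tfrac12\log\{(1-z_j)^2-z_j^2r^2\}\Big]\\&=\Lambda\{t^2(1+r^2)-t\}+o(\ell).\end{aligned}$$

If $r\le1/4$, take $t=1$. The exact expression is then $-\frac12\sum_j\log(1-\gamma_j^2r^2)$, which is at most $2\ell r^2\le\ell r/2$ for large $n$.

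If $r>1/4$, take $t=1/(1+r^2)$. The truncation gives
$$\log\mathbb E\tilde{\mathcal L}_k\tilde{\mathcal L}_{k'}\le2(1-t)\theta_1\ell+o(\ell)=\frac{2r^2}{1+r^2}\theta_1\ell+o(\ell)\le(\theta_1+o(1))\ell r.$$

Thus $\mathbb E\tilde{\mathcal L}_k\tilde{\mathcal L}_{k'}\le e^{\theta\ell r}$ for a fixed $\theta<1$ and all $k,k'$. By (S.8), the average of the $\tilde{\mathcal L}_k$ tends to one in $L^2$. Hence the average of the $\mathcal L_k$ tends to one in $L^1$, and the minimax risk tends to one. ∎

## S.2 Auxiliary Lemmas

The first two lemmas are quoted from the literature.

**Lemma S.1** (Neeman, 2014). Let $z_1,\dots,z_a$ be jointly Gaussian standard vectors with $\mathrm{Cov}(z_i,z_j)=m_{ij}I$, where all $m_{ij}\ge0$. Let $(g_1,\dots,g_a)$ be a centered Gaussian vector with covariance $(m_{ij})$. For any measurable sets $\mathcal A_i$,
$$P(z_i\in\mathcal A_i\text{ for all }i)\le P\big\{g_i\le\Phi^{-1}(P(z_i\in\mathcal A_i))\text{ for all }i\big\}.$$

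**Lemma S.2** (see Boucheron, Lugosi and Massart, 2013, Example 2.12). For i.i.d. standard normal $g_i$, real $a_i$ and $x>0$,
$$P\Big\{\Big|\sum_ia_i(g_i^2-1)\Big|>2\Big(x\sum_ia_i^2\Big)^{1/2}+2x\max_i|a_i|\Big\}\le2e^{-x}.$$

**Lemma S.3.** For an index $e$, let $\Gamma$ be the covariance of $Z_c(u)$ computed from $V$. It does not depend on $c$ or $u$. Under (1), with $v(r)=f(1/r)/r$,
$$\Gamma\preceq C\,\frac{\sum_rw_r^2v(r)}{(\sum_rw_r)^2}\,\Sigma.$$
If instead $V$ is stationary, $\mathrm{Cov}(V_t)\preceq\Sigma$ and all $w_r=1$, then $\Gamma\preceq C\Sigma/m^2$.

*Proof.* Let $\tilde\omega\in[-\pi,\pi]$ be congruent to $48\omega$ modulo $2\pi$. The gain of $H_{r,c}$ is
$$\frac{2\sin^2(r\tilde\omega/2)}{r|\sin(\tilde\omega/2)|}\le2\pi\min\{r|\tilde\omega|,(r|\tilde\omega|)^{-1}\}.$$
The sum of the right side over dyadic $r$ is bounded. Applying the spectral representation to each linear functional of $V$ gives the second claim.

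For the first, $|\omega|\ge|\tilde\omega|/48$ implies $f(|\omega|)\le48^2f(|\tilde\omega|)$, and the map $\omega\mapsto\tilde\omega$ preserves Lebesgue measure. The integral of $f$ over $(\pi2^{-i-1},\pi2^{-i}]$ is $O(v(2^i))$. So the integral in (1) for the filter $\sum_rw_rH_{r,c}$ is at most a constant times
$$\sum_{i\ge0}v(2^i)\Big(\sum_lw_{2^l}2^{-|l-i|}\Big)^2\le\sum_{i\ge0}\Big(\sum_lw_{2^l}\sqrt{v(2^l)}\,2^{-|l-i|/2}\Big)^2\lesssim\sum_rw_r^2v(r).$$
We used (S.4) and Young's convolution inequality. ∎

**Lemma S.4.** Let $X=V+\xi$ be as in Assumption 3.1, with $\mathrm{Cov}(\xi_t)=\Omega$, and suppose there are at most $L$ changes. Suppose $I_e$ contains exactly one change $\tau$, and $|k-\tau|\le s/2$. For $\beta\in(0,1)$, we have $P\{T(e)>\lambda_*\}\ge1-\beta$ whenever $\|\delta\|^2\ge C\Xi$, where $C$ is universal and
$$\Xi=\Psi_\Gamma\Big(\log\frac n{R\beta}\Big)+\frac{n\|\Omega\|_F}{\beta Rs}.$$

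*Proof.* Write the noise part of $Z_c(u)$ as $Z^V_c+Z^\xi_c$. Polarization expresses $(Z^V_{2i-1})'Z^V_{2i}$ through the squared norms of two Gaussian vectors with covariance at most $4\Gamma$. By Lemma S.2, with probability at least $1-\beta/3$, all $24(2K+2)$ such products are within $C\Xi$ of their common mean.

The vectors $Z^\xi_c$ are centered, independent over $c$ and independent of the $Z^V_c$. Their covariance is at most $2\Omega/s$. The remaining noise terms in $W_i(u)$ therefore have $L^2$ norm at most
$$C\{(\|\Gamma\|_F\|\Omega\|_F/s)^{1/2}+\|\Omega\|_F/s\}.$$
By Chebyshev's inequality and a union bound, with probability at least $1-\beta/3$ they are all at most
$$C\{\|\Gamma\|_F+K\|\Omega\|_F/(\beta s)\}\le C\Xi$$
in absolute value. On these two events, every $|D_{i,t}|$ computed from the noise is at most $C\Xi$. For each $i$, at most $2L$ of them are affected by changes. So every normalizer is also at most $C\Xi$.

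At most $s/2$ of the observations in $H_{r,c}(k)$ lie on the wrong side of $\tau$. Hence the signal in $Z_c(k)$ is $a_c\delta$ with $a_c\in[1/2,1]$, while $Z_c(k+h)$ has no signal. The Gaussian tail bound and Chebyshev's inequality show that, with probability at least $1-\beta/3$,
$$|\delta'(Z_c^V+Z_c^\xi)|\le C\|\delta\|\sqrt\Xi\quad\text{at location }k,\text{ for all }c.$$
Therefore $D_{i,0}\ge\|\delta\|^2/8-C\Xi$ for every $i$, and the result follows. ∎

**Lemma S.5.** Let the noise be $\Sigma^{1/2}$ times a vector of i.i.d. centered scalar Gaussian processes. Suppose the covariance of the observed increments of each scalar process dominates the Toeplitz matrix with entries $(2\pi)^{-1}\int_{-\pi}^{\pi} e^{\mathrm i(t-u)\omega}\phi(\omega)\,d\omega$, where $\phi>0$ almost everywhere. Let the signal have increments $\delta a_{t-k}$, with $(a_t)$ finitely supported, and suppose that
$$\mathcal C(y)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\cos(y\omega)\,|\sum_ta_te^{\mathrm it\omega}|^2}{\phi(\omega)}\,d\omega$$
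is finite at $y=0$. Let $(\sigma_j,u_j)$ be the eigenpairs of $\Sigma$ with $\sigma_1\ge\sigma_2\ge\dots>0$, and write $\delta=\sum_jd_ju_j$.

For a lower bound based on a prior on $(k,\delta)$, it suffices to consider the experiment with likelihood ratios
$$\exp\sum_j\Big\{d_j\sqrt{\mathcal C(0)/\sigma_j}\;g_{k,j}-\frac{d_j^2\,\mathcal C(0)}{2\sigma_j}\Big\}.$$
Under the null, the $g_{k,j}$ are jointly Gaussian standard variables, independent over $j$, with $\mathrm{Corr}(g_{k,j},g_{k',j})=\mathcal C(k-k')/\mathcal C(0)$.

Let $\mathcal L_k$ be this ratio averaged over $\delta$, and put $z=\varrho|\mathcal C(k-k')|$. The following two priors have $\|\delta\|^2=\varrho$.

1. If $d_j=\pm\sqrt\varrho\,\sigma_j/\|\Sigma\|_F$ with independent uniform signs, then $\log\mathbb E\mathcal L_k\mathcal L_{k'}\le\min\{z^2/2,\ z\operatorname{tr}\Sigma\}/\|\Sigma\|_F^2$.
2. If $\delta=\pm\sqrt\varrho\,u_1$ with a uniform sign, then $\log\mathbb E\mathcal L_k\mathcal L_{k'}\le z/\|\Sigma\|$.

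*Proof.* Under both hypotheses, give $\mu_1$ an independent $N(0,\sigma^2I)$ prior. As $\sigma\to\infty$, the joint law of $Y_1$ and the increments approaches, in total variation, the product of $N(0,\sigma^2I)$ and the law of the increments. So it suffices to consider the increments.

Removing an independent Gaussian component of the noise can only help the statistician, and so can revealing the increments at all integer times. We may therefore assume that a doubly infinite sequence with spectral density $\phi\Sigma$ is observed. The Cameron–Martin formula gives the stated likelihood ratios. For independent signs,
$$\mathbb E\mathcal L_k\mathcal L_{k'}=\prod_j\cosh\{d_j^2\,\mathcal C(k-k')/\sigma_j\},$$
and $\log\cosh x\le\min(x^2/2,|x|)$ gives both bounds. ∎
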